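# Minimum s–t Cuts and Low-Degree Submodular Minimization from Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many inference problems in machine learning amount to minimizing a graph cut, or more generally a submodular function whose variables interact in small groups. When the objective describes a person's preferences, its values may be unavailable, and we can only ask which of two solutions is better. Polynomially many comparisons are known to determine a minimum cut. For weighted graphs, however, polynomial-time algorithms were known only for the global undirected problem, where the objective is symmetric.

We show that symmetry is not needed. For every fixed $k$, a submodular function of degree $k$ can be minimized from comparisons, to within an $\epsilon$ fraction of its range, in time polynomial in $n$ and $1/\epsilon$. This gives exact polynomial-time algorithms for minimum $s$–$t$ cuts, directed cuts, and inference in attractive Markov random fields with polynomially bounded integer weights. It also gives a fully polynomial approximation scheme for undirected $s$–$t$ cuts with arbitrary nonnegative weights.

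## 1 Introduction

Minimum cuts are used throughout machine learning, from image restoration [14] and energy minimization [18] to semi-supervised classification [3]. In these applications each item has a preferred label, and related items are penalized for disagreeing. The weights that balance the two effects are rarely known. For example, a user who is shown two segmentations of an image can say which is better, but she cannot report the energy of either. We would like to find her favorite segmentation from such answers.

Cohen-Addad et al. [5] asked which combinatorial problems can be solved efficiently in this way, with minimum cut as their main example. They proved that polynomially many comparisons suffice for every linear objective, by an algorithm that runs in exponential time. Fox and Woodruff [13] then found a polynomial-time algorithm for symmetric submodular functions, and hence for global minimum cuts in weighted undirected graphs. The applications above are not symmetric, since the two labels play different roles. They are $s$–$t$ cut problems, and to our knowledge no polynomial-time algorithm was known for these even when the weights are polynomially bounded integers.

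One cannot simply estimate the weights and then compute a maximum flow, because comparisons do not determine the weights even approximately. For instance, all functions $\sum_{i\in S}w_i$ with $0<w_{i+1}\le w_i/3$ order the sets in the same way.

### 1.1 Our Results

A set function has *degree $k$* if it is a sum of terms that each depend on at most $k$ elements. Cut functions of directed and undirected graphs have degree two. In Section 3 we prove that, for every fixed $k$ and every submodular $f$ of degree $k$, comparisons suffice to find a set $S$ with
$$f(S)\le \min f+\epsilon\,(\max f-\min f)$$
in time polynomial in $n$ and $1/\epsilon$. The algorithm does not need to know which elements interact. Sections 4 and 5 supply its two subroutines, and Section 6 derives the consequences in Table 1.

| Problem | Weights | Guarantee | Time |
|---|---|---|---|
| Submodular functions of fixed degree | real | $\epsilon$ times the range | $\mathrm{poly}(n,1/\epsilon)$ |
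| $s$–$t$ cuts, directed or undirected | integers up to $B$ | exact | $\mathrm{poly}(n,B)$ |
| Global directed cuts | integers up to $B$ | exact | $\mathrm{poly}(n,B)$ |
| Submodular energies of fixed order | integers up to $B$ | exact | $\mathrm{poly}(n,B)$ |
| Undirected $s$–$t$ cuts in hypergraphs of fixed rank | real | factor $1+\epsilon$ | $\mathrm{poly}(n,1/\epsilon)$ |

*Table 1: Our guarantees. The previous general algorithm [5] takes exponential time.*

These results settle the polynomial-time question for polynomially bounded weights. They do not give an exact polynomial-time algorithm for exponentially large weights, or for submodular functions of unbounded degree. The exponents in our running times are large constants that we have not tried to optimize.

### 1.2 Our Techniques

We begin by sorting a random sample and using it to divide the sets into buckets of nearly equal value. By hypercontractivity, few orthogonal low-degree polynomials can be nearly constant on every bucket. We can therefore compute a space of polylogarithmic dimension that almost contains $f$. This space is still too large to enumerate at inverse polynomial precision.

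Our main tool is a search procedure that works without knowing the objective. Suppose that on the sets seen so far, the objective equals $z_0+\sum_j\theta_jz_j$, where the $z_j$ are known and $\theta$ is not. The procedure is a perceptron whose iterate is a *polynomial* in a vector $\lambda$ of Laplace noise. An integration by parts shows that the iterate grows slowly. On the other hand, if a much better set $A$ exists, the iterate's correlation with $e^{\langle\theta,\lambda\rangle}\mathbf 1_A$ grows quickly. Both cannot continue for long, so the procedure must find a set that the formula mispredicts. Its cost is exponential in a weighted squared norm of $\theta$, rather than in the dimension.

It remains to make this squared norm logarithmic. Using submodularity, we construct two *rulers*, which are sequences of sets whose unknown values are nearly concave in the index. They show that the values vary slowly, except in two narrow ranges. In those ranges we use the low dimension instead.

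### 1.3 Related Work

The model is due to Cohen-Addad et al. [5], whose general query bound builds on Kane et al. [17]. They recover unweighted undirected graphs in polynomial time, which also solves the $s$–$t$ cut problem on such graphs. For global cuts with integer weights up to $B$ and $r$ distinct weighted degrees, they obtain time $(nB)^{O(r^2\log B)}$. Fox and Woodruff [13] minimize symmetric submodular functions with $O(n^3)$ comparisons, using an ordering of Iwata and Konno [16]. Their algorithm extends to downward-closed families, but $s$–$t$ cuts do not form such a family.

Several of our ingredients come from earlier work.

- Balcan, Vitercik and White [2] discretized the range of a set function by a sorted random sample of "landmarks". Claim 1 combines this idea with Li's sliced inverse regression [20] and the standard level-$k$ inequality [22].
- The best set separating each pair of elements was used by Devanur et al. [6] to approximate submodular functions by directed cuts.
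- Lemma 2 builds a certificate for a trial objective and checks it by comparisons, in the spirit of the reduction from optimization to certification in [5].
- Dyadic sums with Laplace noise are familiar from private counting [4, 7].

## 2 Preliminaries

### 2.1 Combinatorial Functions

**Submodular functions.** A function $f:2^{[n]}\to\mathbb R$ is submodular if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T$. We use the *greedy inequality* [8, 21]: if $X_i=X_{i-1}\cup\{e_i\}$ with $e_i\notin X_{i-1}$ for $i=1,\dots,q$, then for every $W\subseteq\{e_1,\dots,e_q\}$,
$$f(X_0)+\sum_{e_i\in W}\big(f(X_i)-f(X_{i-1})\big)\le f(X_0\cup W).$$

**Functions of degree $k$.** Let $\chi(S)\in\{\pm1\}^D$ list the characters $(-1)^{|S\cap T|}$ with $|T|\le k$, so that $D\le (n+1)^k$. We identify a function $\langle w,\chi(\cdot)\rangle$ of degree $k$ with its coefficient vector $w$. Under the uniform distribution, every such function $h$ satisfies $\|h\|_q\le(q-1)^{k/2}\|h\|_2$ for $q\ge2$ [22, Theorem 9.21].

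**Linear functionals.** From a finite list of rational vectors, one can choose in polynomial time a basis of their span in which every listed vector has coefficients in $[-2,2]$ [1]. Such a basis is called a *barycentric spanner*. We also need a standard bound on sensitivities (see [19]).

**Lemma 1.** *Let $\|\cdot\|$ be a seminorm on a space of dimension at most $r$. If linear functionals $\Delta_\ell$ satisfy $\sum_\ell|\Delta_\ell u|\le\|u\|$ for all $u$, then $\sum_\ell\max_{\|u\|\le1}|\Delta_\ell u|\le r$.*

*Proof.* Pass to the quotient by the kernel of the seminorm, and choose a basis of unit vectors $u_i$ with the largest determinant. By Cramer's rule, every $u$ with $\|u\|\le1$ has coefficients in $[-1,1]$. The sum is therefore at most $\sum_i\sum_\ell|\Delta_\ell u_i|\le r$. ∎

### 2.2 Comparison Model

Given $S$ and $T$, a comparison oracle reports whether $f(S)$ is less than, equal to, or greater than $f(T)$. Running time counts comparisons, arithmetic operations, and samples from the Laplace distribution. The linear programs that we solve have rational data of polynomial length.

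Comparisons are unaffected by translating and positively scaling $f$, and constant functions are trivial. We thus assume that $\min f=0$ and $\max f=1$, and we fix a minimizer $A$. Constants may depend on $k\ge2$. For a sufficiently large constant $N_0$, put
$$N=\max\{\lceil n/\epsilon\rceil,N_0\},\quad \Lambda=\log_2N,\quad r=\lceil\Lambda^{k+1}\rceil,\quad \xi=N^{-4},\quad \gamma=\frac{\epsilon}{160(n+1)}.$$
"Polynomial" means $N^{O(1)}$.

We add a dummy element $s$ that belongs to every argument of $f$, and a dummy element $t$ that belongs to none. A *pair* is $(a,b)$ with $a\in[n]\cup\{s\}$, $b\in[n]\cup\{t\}$ and $a\ne b$. A set *separates* $(a,b)$ if it contains $a$ but not $b$.

## 3 General Framework for Minimizing with Comparisons

The algorithm describes what it knows about the values of $f$ by objects of the following kind. The constant $C\ge2^{16}$ is fixed in Section 5.

**Definition 1 (model).** A *model* on a domain consists of real functions $z_0,\dots,z_d$ with $d\le N$ and positive integer weights $\omega_1,\dots,\omega_d$, such that
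$$\sum_{j\ge1}|z_j|\le z_0\le1\ \text{ pointwise},\qquad \sum_j C^{-\omega_j}\le C\Lambda.$$
We write $z_\theta=z_0+\sum_j\theta_jz_j$. A vector $\theta\in\mathbb R^d$ is *admissible* if
$$2^{\omega_j}|\theta_j|\le\tfrac14\ \text{ for all }j,\qquad \sum_j4^{\omega_j}\theta_j^2\le C\Lambda.$$

**High Level Description of the Algorithm and Analysis.** We first compute a space $U$ of dimension at most $r$ that almost contains $f$. We then maintain a pool of sets. At the start of each round, $T_{ab}$ denotes a best set in the pool that separates $(a,b)$. Define
$$\mathcal L_{ab}=\{S:\ S\text{ separates }(a,b),\text{ and separates no }(a',b')\text{ with }f(T_{a'b'})>f(T_{ab})\}.$$
This family is given by implications between elements, so it is closed under union and intersection. It contains $T_{ab}$. For at least one pair it also contains $A$, and our goal is to improve $T_{ab}$ for that pair.

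While searching $\mathcal L_{ab}$, we keep a list $\mathcal Y=(Y_1,\dots,Y_m)$ of *landmarks* in $\mathcal L_{ab}$, sorted by increasing value, with $Y_1=T_{ab}$. Let $|u|$ denote the largest absolute coefficient of $u\in U$, and put
$$\|u\|_{\mathcal Y}=|u|+\sum_{\ell<m}|u(Y_{\ell+1})-u(Y_\ell)|,\qquad \mathrm{dist}_{\mathcal Y}(S,S')=\max_{u\in U,\ \|u\|_{\mathcal Y}\le1}|u(S)-u(S')|.$$
This distance can be computed by linear programming. We *round* each $S\in\mathcal L_{ab}$ to a landmark as follows.

- If $f(S)<f(Y_1)$, round it to $Y_1$.
- Otherwise, round it to the first landmark within distance $\gamma$ of $S$.
- If there is no such landmark, call $S$ *novel* and round it to $Y_1$.

Rounding extends any model on the landmarks to all of $\mathcal L_{ab}$. We will show that a set mispredicted by the right model is either novel or substantially better than $T_{ab}$, and that novel sets cannot appear too often.

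> **Algorithm 1: Minimizing a submodular function of degree $k$ from comparisons**
>
> 1. Compute $U$ using Claim 1. Start the pool with $\{s\}$ and the sets $\{s,i\}$ for $i\in[n]$.
> 2. For $\lceil(n+1)^2/\gamma\rceil+1$ rounds, compute all the sets $T_{ab}$ and then do the following for each pair $(a,b)$.
>    - (a) Set $\mathcal Y=(T_{ab})$.
>    - (b) Build the list of models from Claim 4. Extend each to $\mathcal L_{ab}$ by rounding, and run the search from Claim 3 on it. Add every set visited to the pool.
>    - (c) If any set visited in (b) is novel, insert one such set into $\mathcal Y$ and return to (b).
> 3. Return a best set in the pool.

**Theorem 1.** *Fix $k$. Given $\epsilon\in(0,1)$ and a comparison oracle for a submodular function $f:2^{[n]}\to\mathbb R$ of degree $k$, Algorithm 1 runs in time polynomial in $n$ and $1/\epsilon$. With probability at least $2/3$, it returns a set $S$ with $f(S)\le\min f+\epsilon(\max f-\min f)$.*

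The proof combines four claims, which we establish afterwards.

**Claim 1.** *In polynomial time, one can compute a rational basis of a space $U$ of functions of degree $k$, with $\dim U\le r$, such that with probability at least $0.99$ some $u^*\in U$ satisfies $\|f-u^*\|_\infty\le\xi$.*

**Claim 2.** *The list $\mathcal Y$ never has more than $N^2$ members.*

**Claim 3.** *Given a model on $\mathcal L=\mathcal L_{ab}$ that can be evaluated in polynomial time, there is a polynomial-time search that visits sets of $\mathcal L$ and has the following property. If $A\in\mathcal L$ and $\theta$ is admissible, then with probability at least $1-N^{-10}$ it visits a set $S$ with*
$$|f(S)-\epsilon/4-z_\theta(S)|>5\gamma.\tag{1}$$
*The search is given neither $A$ nor $\theta$.*

**Claim 4.** *In polynomial time, one can compute a list of models on the landmarks. If $u^*$ exists and $f(T_{ab})\ge\epsilon$, then one of them has an admissible $\theta$ with $|f(Y_\ell)-\epsilon/4-z_\theta(Y_\ell)|\le2\xi$ for every $\ell$.*

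*Proof of Theorem 1.* The running time follows from the four claims. Assume that $u^*$ exists, and consider a round that begins with all values in the pool greater than $\epsilon$. Among the pairs that $A$ separates, choose $(a,b)$ to maximize $c=f(T_{ab})$. Then $A\in\mathcal L_{ab}$ and $c>\epsilon$.

In each execution of Step 2(b) for this pair, take the model and the vector $\theta$ from Claim 4. There are $O(N^5)$ such executions over all rounds. By Claim 3, with probability $1-O(N^{-5})$ each of them visits a set satisfying (1).

Consider the last execution in the round. No novel set is visited, so the set $S$ satisfying (1) is not novel. The landmarks are sorted and $f$ takes values in $[0,1]$, so
$$\|u^*\|_{\mathcal Y}\le(1+\xi)+(1+2m\xi)\le3.$$
If $f(S)\ge c$, then $f(S)$ is therefore within $3\gamma+2\xi$ of the value of its landmark. If $c-\gamma\le f(S)<c$, it is within $\gamma$ of that value. In either case the left side of (1) is at most $3\gamma+4\xi\le5\gamma$, a contradiction. Hence $f(S)<c-\gamma$.

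Since $S$ separates $(a,b)$, the value $f(T_{ab})$ falls by more than $\gamma$ in the next round. There are at most $(n+1)^2$ such values, they lie in $[0,1]$, and they never increase. So some round begins with a set of value at most $\epsilon$ in the pool. ∎

We now prove the first claim, which turns comparisons into a low-dimensional description of $f$.

*Proof of Claim 1.* Draw and sort $M=\lceil1616D/\xi^2\rceil$ uniformly random sets. Let the *bucket* $b(S)$ be the number of sampled values that are at most $f(S)$. Let $\underline f(S)$ be the largest of these values, or $0$ if there is none.

Among $M+1$ values in $[0,1]$, the gaps to their predecessors sum to at most one. By exchangeability, $f(S)-\underline f(S)$ has expectation at most $1/M$ over the sample and a uniform $S$. Since $\underline f$ is constant on each bucket, Markov's inequality gives $\mathbb E\,\mathrm{Var}(f\mid b)\le200/M$ with probability at least $0.995$.

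Let $p_b$ be the probability of bucket $b$, and define
$$\Sigma=\sum_bp_b\,\mathbb E[\chi\mid b]\,\mathbb E[\chi\mid b]^{\mathsf T}.$$
Then $0\preceq\Sigma\preceq I$. The coefficient vector $w$ of $f$ has $\|w\|_2\le1$ and $w^{\mathsf T}(I-\Sigma)w=\mathbb E\,\mathrm{Var}(f\mid b)\le200/M$.

Next we bound the trace. Let $h$ have degree $k$ and $\|h\|_2=1$. Hölder's inequality with $q=2+\ln(1/p_b)$ gives
$$\mathbb E[h\mid b]\le p_b^{-1/q}\|h\|_q\le e\,(1+\ln(1/p_b))^{k/2}.$$
Thus $\|\mathbb E[\chi\mid b]\|_2^2\le e^2(1+2\ln M)^k$ whenever $p_b\ge M^{-2}$. The other buckets contribute at most $(M+1)D/M^2\le1$ to the trace, so $\operatorname{tr}\Sigma=O(\Lambda^k)$.

Each entry of $\Sigma$ is a sum over buckets of terms $aa'/p_b$, where $a$ and $a'$ are expectations of a character times the indicator of the bucket. The function $aa'/p$ is $1$-Lipschitz in each variable on the cone $|a|,|a'|\le p$. By Hoeffding's inequality, polynomially many fresh samples give a symmetric estimate with $\|\hat\Sigma-\Sigma\|\le1/M$, with probability at least $0.995$.

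Let $U$ be spanned by the eigenvectors of $\hat\Sigma$ with eigenvalue at least $1/2$. By Weyl's inequality, $\dim U\le3\operatorname{tr}\Sigma\le r$. (If the estimate fails and the dimension is larger, return the zero space.) The matrix $(1+1/M)I-\hat\Sigma$ is positive semidefinite, and its quadratic form at $w$ is at most $202/M$. Hence the squared distance from $w$ to $U$ is at most $404/M$, and the projection of $w$ has uniform error at most $\sqrt{404D/M}\le\xi/2$. Rounding an orthonormal basis of $U$ to rationals with $O(\Lambda)$ bits adds at most $\xi/2$. ∎

The second claim holds because novel landmarks shrink the unit ball of $\|\cdot\|_{\mathcal Y}$, which cannot become too small.

*Proof of Claim 2.* Inserting a landmark can only increase $\|\cdot\|_{\mathcal Y}$, so distances can only decrease. Group the insertions into epochs of $q=\lceil2r^2/\gamma\rceil+1$.

At the end of an epoch, the distances between consecutive landmarks sum to at most $r$, by Lemma 1. Two landmarks $S,S'$ inserted during the epoch therefore have distance at most $r/(q-1)\le\gamma/(2r)$. The later one was novel when inserted, so their distance at the start of the epoch exceeded $\gamma$.

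The width of the unit ball along the functional $u\mapsto u(S)-u(S')$ has thus fallen by a factor of at least $2r$. In a symmetric convex body of dimension at most $r$, a central slab of relative width $1/(2r)$ contains at most half of the volume. Indeed, the central section is the largest of the parallel sections, and the body contains a double cone over it. So each epoch halves the volume of the unit ball.

On the other hand, $|u|\le\|u\|_{\mathcal Y}\le(1+2mD)|u|$. After $e$ epochs we obtain $2^e\le(1+2(1+eq)D)^r$. Hence $e=O(r\Lambda)$ and $m=O(r^3\Lambda N)\le N^2$. ∎

## 4 Searching with an Uncertain Objective

In this section we prove Claim 3. We first recall the standard way to treat a lattice by closures and penalties (see [23]).

Let $V$ be the largest member of $\mathcal L$, so $|V|\le n+1$. For nonempty $X\subseteq V$, let $\operatorname{cl}X$ be the smallest member of $\mathcal L$ containing $X$. Both are found by following implications. Every member of $\mathcal L$ contains $s$. We put $\operatorname{cl}\emptyset=\emptyset$ and extend every function $h$ on $\mathcal L$ by $h(\emptyset)=0$.

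Given $y\in\mathbb R^V$, list its positive coordinates $e_1,e_2,\dots$ in decreasing order of $y$, breaking ties by index. The *chain of $y$* consists of the sets $S_i=\operatorname{cl}\{e_1,\dots,e_i\}$. With $S_0=\emptyset$, let $x^h(y)\in\mathbb R^V$ have entry $h(S_i)-h(S_{i-1})$ at $e_i$, and zero elsewhere. Then $x^h$ is linear in $h$, and
$$\langle x^h(y),y\rangle=\hat h(y):=\int_0^\infty h(\operatorname{cl}\{e:y_e>\tau\})\,d\tau.$$
The function $\hat h$ is continuous and piecewise linear. Define the penalty vector $p(y)=2x^{\mathrm{size}}(y)-2\cdot\mathbf 1$, where $\mathrm{size}(S)=|S|$. We have $\langle p(y),y\rangle\ge0$ and $\|p(y)\|_1\le4|V|$.

Put $\beta=\epsilon/4$ and $g=f-\beta$ on $\mathcal L$. Since $|g|\le1$, the function $g(S)+2|S|$ is monotone and submodular on $\mathcal L\cup\{\emptyset\}$. Its composition with $\operatorname{cl}$ is monotone and submodular on $2^V$, because closure preserves unions and $\operatorname{cl}(X\cap X')\subseteq\operatorname{cl}X\cap\operatorname{cl}X'$. The greedy inequality and monotonicity now give, for $A\in\mathcal L$ and every $y$,
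$$\langle x^g(y)+p(y),\mathbf 1_A\rangle\le g(A)=-\beta.\tag{2}$$

Let $\mathcal M$ be the set of multi-indices $\alpha\in\mathbb Z_{\ge0}^d$ whose weighted degree $\sum_j\omega_j\alpha_j$ is at most $L$. We will choose $L=O(\Lambda)$, so that
$$|\mathcal M|\le C^L\prod_j(1-C^{-\omega_j})^{-1}\le C^Le^{2C\Lambda}=N^{O(1)}.$$
Write $\mu(\lambda)=(\lambda^\alpha/\alpha!)_{\alpha\in\mathcal M}$ and $\partial_j=\partial/\partial\lambda_j$.

> **Algorithm 2: Searching for a set that a model mispredicts**
>
> Start with $W=0\in\mathbb R^{V\times\mathcal M}$, and repeat the following $T$ times.
>
> 1. Draw independent $\lambda_1,\dots,\lambda_d$, each with density $\frac12e^{-|\lambda_j|}$.
> 2. Set $y=W\mu(\lambda)$, and visit the sets in the chain of $y$.
> 3. Replace $W$ by $W-\Gamma$, where
> $$\Gamma=\big(x^{z_0}(y)+p(y)\big)\mu(\lambda)^{\mathsf T}+\sum_{j\ge1}x^{z_j}(y)\,\partial_j\mu(\lambda)^{\mathsf T}.$$

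*Proof of Claim 3.* We use the Frobenius inner product and norm on matrices.

**The iterate grows slowly.** Fix $W$. Each of the polynomials $y_e(\lambda)$ and $y_e(\lambda)-y_{e'}(\lambda)$ is either identically zero or nonzero almost everywhere. The list $e_1,e_2,\dots$ is therefore locally constant at almost every $\lambda$. At such a point,
$$\langle x^{z_j}(y),W\partial_j\mu\rangle=\partial_j\big[\hat z_j(y(\lambda))\big].$$
The function $\hat z_j(y(\lambda))$ is locally Lipschitz, and it and its derivatives grow polynomially. Integrating by parts against the Laplace density gives
$$\mathbb E\langle\Gamma,W\rangle=\mathbb E\Big[\langle p(y),y\rangle+\hat z_0(y)+\sum_j\operatorname{sgn}(\lambda_j)\hat z_j(y)\Big]\ge0,$$
since $z_0+\sum_j\operatorname{sgn}(\lambda_j)z_j\ge0$ pointwise.

The nonzero entries of $\partial_j\mu$ are distinct entries of $\mu$, so $\|\Gamma\|\le(6+2d)|V|\,\|\mu\|$. Moreover, $\mathbb E\mu_\alpha^2=\prod_j\binom{2\alpha_j}{\alpha_j}\le4^L$. Hence $\mathbb E\|\Gamma\|^2\le P$ for some $P=N^{O(1)}$, and the final iterate satisfies
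$$\mathbb E\|W_T\|^2\le TP.\tag{3}$$

**The exponential is close to a polynomial.** Let $E(\lambda)=e^{\langle\theta,\lambda\rangle}$, and let $K_i$ be the sum of the terms of weighted degree at most $i$ in its power series. For complex $\zeta$ with $|\zeta|\le2$, put
$$E_\zeta=\exp\Big(\sum_j\zeta^{\omega_j}\theta_j\lambda_j\Big),\qquad a_j=2\operatorname{Re}(\zeta^{\omega_j}\theta_j).$$
Admissibility gives $|a_j|\le1/2$ and
$$\mathbb E|E_\zeta|^2=\prod_j(1-a_j^2)^{-1}\le e^{8C\Lambda}=:G^2.$$
By Cauchy's formula on $|\zeta|=2$, the coefficient of $\zeta^i$ has $L_2$ norm at most $2^{-i}G$. Therefore $\|E-K_i\|_2\le2^{-i}G$. This also holds for $i<0$, where $K_i=0$. Since $\partial_jK_L=\theta_jK_{L-\omega_j}$ and $2^{\omega_j}|\theta_j|\le1$, we obtain
$$\|K_L-E\|_2\le2^{-L}G,\qquad\|\partial_jK_L-\theta_jE\|_2\le2^{-L}G.\tag{4}$$
Choose $L=O(\Lambda)$ so that $(6+2d)|V|\,2^{-L}G\le\beta/4$.

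**Accurate predictions make the iterate grow quickly.** Let $W^*=\mathbf 1_A(\theta^\alpha)_{\alpha\in\mathcal M}^{\mathsf T}$. Then $\|W^*\|^2\le|V||\mathcal M|$ and $W^*\mu=K_L\mathbf 1_A$. By (4), in every iteration
$$\mathbb E\langle\Gamma,W^*\rangle\le\mathbb E\big[E\cdot\langle x^{z_\theta}(y)+p(y),\mathbf 1_A\rangle\big]+\beta/4.$$
The inner product on the right is always at most $8|V|$. If no set in the chain satisfies (1), then (2) shows that it is at most $-\beta+10|V|\gamma\le-3\beta/4$.

Let $q$ be the largest probability, over the $T$ iterations, that the chain contains a set satisfying (1). We have $E>0$, $\mathbb E[E]\ge1$ and $\|E\|_2\le G$. By Cauchy–Schwarz,
$$\mathbb E\langle\Gamma,W^*\rangle\le-\beta/2+9|V|G\sqrt q.$$
Summing over the iterations and using (3),
$$T\big(\beta/2-9|V|G\sqrt q\big)\le\mathbb E\langle W_T,W^*\rangle\le\sqrt{TP|V||\mathcal M|}.$$
For $T=\lceil16P|V||\mathcal M|/\beta^2\rceil$, this gives $q\ge(\beta/(36|V|G))^2=N^{-O(1)}$. Polynomially many independent runs of Algorithm 2 reduce the failure probability to $N^{-10}$. ∎

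## 5 Building Models from Comparisons

It remains to prove Claim 4. Write $c=f(T_{ab})$ and $\phi_\ell=f(Y_\ell)$.

### 5.1 Rulers

**Definition 2 (ruler).** A *ruler* is a sequence of sets $R_1,\dots,R_p$, with $p\le n+1$, such that $f(R_{i'})\le\frac{i'}{i}f(R_i)+\xi$ whenever $i\le i'$.

Two rulers suffice to reach from the lowest landmark to the highest. The proof of the following lemma is in Appendix A.

**Lemma 2.** *Given $H\in\mathcal L_{ab}$, one can compute in polynomial time a list of pairs of sequences $R_1,\dots,R_p$ and $R'_1,\dots,R'_{p'}$, of length at most $n+1$, with $R_p=R'_1$ and $R'_{p'}=H$. For at least one pair, both sequences are rulers and $f(R_1)\le c+\xi$.*

Apply the lemma with $H=Y_m$. We carry out the construction below for every pair in the list, and analyze it for a pair with the stated property.

Assign $Y_\ell$ to the first ruler if $\phi_\ell\le f(R_p)$, and otherwise to the second. Let $v_1,v_2,\dots$ be the values along its ruler. The *index* of $Y_\ell$ is the largest $i$ with $v_i\le\phi_\ell$, or $1$ if there is none. Indices are computed by comparisons, and are nondecreasing along the landmarks assigned to a ruler.

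A landmark of index $i$ has value at least $v_i-\xi$. Its value is at most $v_{i+1}$, or at most $v_i$ if $i$ is the last index. Consequently, landmarks on the same ruler with indices $i\le i'$ and values $\phi\le\phi'$ satisfy
$$\phi'\le\frac{i'+1}{i}(\phi+\xi)+\xi\le\frac{i'+2}{i}\,\phi,\tag{5}$$
where we used $(2n+3)\xi\le\epsilon\le\phi$.

### 5.2 The Models

*Proof of Claim 4.* Set
$$Q=2^{11},\qquad J=\lceil2\log_2r\rceil,\qquad\eta=1/\lceil\sqrt\Lambda\rceil,\qquad\omega^*=\lceil\tfrac14\log_2\Lambda\rceil.$$
We partition the sorted landmarks into intervals called *blocks*. Each block is the root of a binary tree of subintervals, whose leaves we call *cells*. Empty intervals are discarded. For each block we guess a *scale* $\sigma\in[\epsilon/2,1]$, and we write $\sigma_\ell$ for the scale of the block containing $Y_\ell$. Our list contains one model for every guess.

Let $\phi_I$ be the smallest value in an interval $I$. Put $c_I=\phi_I-\sigma$ if $I$ is a block, and $c_I=\phi_I-\phi_{\mathrm{parent}(I)}$ otherwise. If $Y_{\ell^-}$ is the first landmark in the cell of $Y_\ell$, then
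$$\phi_\ell=\sigma_\ell+\sum_{I\ni Y_\ell}c_I+(\phi_\ell-\phi_{\ell^-}).\tag{6}$$
We take $z_0(Y_\ell)=\sigma_\ell-\epsilon/4$. Each interval contributes one function to the model, and at most $r$ further functions account for the last term of (6). For the correct guess, we will also show that
$$|u^*(Y_\ell)-u^*(Y_{\ell^-})|\le2^{-J}\sigma_\ell.\tag{7}$$

**Landmarks of index at least $Q2^J$.** On each ruler, split each index range $[2^e,2^{e+1})$ with $2^e\ge Q2^J$ into $Q$ equal parts. These define at most $2Q(\Lambda+2)$ blocks. Halving the index ranges $J$ times defines the trees.

The correct scale of a block $I$ is the largest power of $1+1/Q$ that is at most $\phi_I$. These scales form a nondecreasing sequence with $O(\Lambda)$ terms and $O(\Lambda)$ possible values, so there are $2^{O(\Lambda)}$ guesses.

By (5), the values in an interval at depth $j$ are within a factor $1+2^{1-j}/Q$ of each other. They are at most $2\sigma$, so they differ by at most $4\sigma2^{-j}/Q$. This proves (7) for these cells, since $\xi$ is much smaller than $2^{-J}\sigma$. It also gives $0\le c_I\le8\sigma2^{-j}/Q$ at depth $j$. For such an interval, define
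$$z_I=\frac{\sigma2^{-j/4}}{32}\mathbf 1_I,\qquad\theta_I=\frac{32\cdot2^{j/4}c_I}{\sigma},\qquad\omega_I=1+\lfloor j/8\rfloor.$$
At each landmark these functions sum to at most $\sigma/5$, and $2^{\omega_I}\theta_I\le\frac14\,2^{-5j/8}$. A block has at most $2^j$ intervals at depth $j$. It therefore contributes at most $1$ to $\sum4^{\omega_I}\theta_I^2$, and at most $2$ to $\sum C^{-\omega_I}$.

**Landmarks of index less than $Q2^J$.** Consider these landmarks on one ruler, and let $\phi_{\min}$ be their smallest value. By (5), their values are at most $2Q2^J\phi_{\min}$.

For consecutive landmarks in this group, put $\Delta_\ell u=u(Y_{\ell+1})-u(Y_\ell)$. Use linear programming to compute
$$\pi_\ell=\max\Big\{|\Delta_\ell u|:\ u\in U,\ \sum_{\ell'}|\Delta_{\ell'}u|\le1\Big\},$$
where the sum is over this group. Lemma 1 gives $\sum_\ell\pi_\ell\le r$.

Scan the group, and start a new cell whenever including the next landmark would make the sum of the $\pi_\ell$ inside the current cell exceed $\delta=4^{-J}/(6Q)$. This creates at most $r/\delta+1=\Lambda^{O(1)}$ cells. We have
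$$\sum_\ell|\Delta_\ell u^*|\le2Q2^J\phi_{\min}+2m\xi\le3Q2^J\phi_{\min},$$
so $u^*$ varies by at most $2^{-J}\phi_{\min}/2$ inside a cell.

The correct scale of a cell $I$ is the largest power of $1+\eta$ that is at most $\phi_I$. It is at least $\phi_{\min}/2$, so (7) holds. Cells with the same scale form a block. The correct scales lie among $O(J/\eta)$ consecutive powers, and we consider only guesses with this property. A guess specifies the first power and the position of each increase, so the number of guesses is at most
$$O(\Lambda/\eta)\cdot\big(\Lambda^{O(1)}\big)^{O(J/\eta)}=2^{o(\Lambda)}.$$

In each block, build a balanced binary tree on the cells, with at most $h=O(\log\Lambda)$ levels. The minimum of each of its cells lies in $[\sigma,(1+\eta)\sigma]$, and $c_I=0$ for every left child. Hence the numbers $c_I\ge0$ on each level sum to at most $\eta\sigma$. Define
$$z_I=\frac{\sigma}{5h}\mathbf 1_I,\qquad\theta_I=\frac{5hc_I}{\sigma},\qquad\omega_I=\omega^*.$$
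Again these functions sum to at most $\sigma/5$ at each landmark, and $2^{\omega^*}\theta_I=O(h\Lambda^{-1/4})\le1/4$. The total contribution of these blocks to $\sum4^{\omega_I}\theta_I^2$ is
$$O(J/\eta)\cdot4^{\omega^*}\cdot25h^3\eta^2=O(\log^4\Lambda).$$

**Variation inside the cells.** Consider the linear functionals
$$\psi_\ell(u)=\frac{u(Y_\ell)-u(Y_{\ell^-})}{\sigma_\ell}$$
on $U$. A barycentric spanner gives at most $r$ indices $\ell_i$ and coefficients $|b_{\ell i}|\le2$ with $\psi_\ell=\sum_ib_{\ell i}\psi_{\ell_i}$. For each $i$, add to the model
$$z_i(Y_\ell)=\frac{\sigma_\ell b_{\ell i}}{10r},\qquad\theta_i=10r\,\psi_{\ell_i}(u^*),\qquad\omega_i=\omega^*.$$
The absolute values of these functions sum to at most $\sigma_\ell/5$. By (7), $|\theta_i|\le10r2^{-J}\le10/r$. Thus $2^{\omega^*}|\theta_i|\le1/4$ and $\sum_i4^{\omega^*}\theta_i^2\le1$.

**Putting the parts together.** For every guess,
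$$\sum_{j\ge1}|z_j(Y_\ell)|\le2\sigma_\ell/5\le\sigma_\ell-\epsilon/4=z_0(Y_\ell)\le1.$$
There are at most $\Lambda^{\kappa}\le N$ functions, for a constant $\kappa$ that depends only on $k$. Fix $C=\max\{2^{16},2^{4\kappa}\}$. The functions that were given weight $\omega^*$ then contribute at most $1$ to $\sum C^{-\omega_j}$. Every guess therefore yields a model, and for the correct guess $\theta$ is admissible.

Finally, $z_\theta(Y_\ell)+\epsilon/4$ is the right side of (6) with its last term replaced by $u^*(Y_\ell)-u^*(Y_{\ell^-})$. It is within $2\xi$ of $\phi_\ell$. ∎

This completes the proof of Theorem 1.

## 6 Application to Cut Problems

By repeating Algorithm 1 and keeping the best output, we can make its failure probability exponentially small in the number of repetitions. In the cut problems below, only feasible cuts are compared.

### 6.1 Integer Weights

**Corollary 1.** *Fix $k$. Each of the following can be found from comparisons, with high probability, in time polynomial in $n$ and $B$.*

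1. *A minimizer of a submodular function that is a sum of integer potentials of absolute value at most $B$, one for each set of at most $k$ elements.*
2. *A minimum $s$–$t$ cut in a directed or undirected graph with weights in $\{0,\dots,B\}$.*
3. *A global minimum cut in a directed graph with such weights.*

*Proof.* In the first statement, $f$ is integer valued and its range is at most $2(n+1)^kB$. Apply Theorem 1 with $\epsilon=1/(4(n+1)^kB)$. The value of an $s$–$t$ cut is a submodular function of degree two of the nonterminal vertices, with range at most $n^2B$, so the second statement follows in the same way. For the third, solve the $s$–$t$ problem for every ordered pair of vertices and compare the results. ∎

The first statement includes finding a most probable labeling of an attractive binary Markov random field.

### 6.2 Arbitrary Weights

For undirected cuts, contraction turns the additive guarantee into a multiplicative one.

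**Corollary 2.** *Fix $k$. In an undirected hypergraph with edges of size at most $k$ and arbitrary nonnegative real weights, a $(1+\epsilon)$-approximate minimum $s$–$t$ cut can be found from comparisons, with high probability, in time polynomial in $n$ and $1/\epsilon$.*

*Proof.* There are at most $n^k$ distinct edges. We proceed in stages, using Theorem 1 with accuracy $\epsilon'=\epsilon/(2n^k)$.

In each stage, first minimize over all $s$–$t$ cuts of the current contracted hypergraph. Then, for each pair of nodes $\{x,y\}\ne\{s,t\}$, minimize over the $s$–$t$ cuts that put $x$ and $y$ on opposite sides. These cuts form at most two subcubes, so Theorem 1 applies. Contract the pair for which the cut found is most expensive. Stop when only $s$ and $t$ remain, and return the best cut seen.

Let $\mathrm{OPT}$ be the original optimum. Consider a stage in which it is still attainable, and let $\rho$ be the range of the current cut values. If $\mathrm{OPT}\ge\rho/(2n^k)$, then the stage finds a cut of value at most $\mathrm{OPT}+\epsilon'\rho\le(1+\epsilon)\mathrm{OPT}$.

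Otherwise, some edge of weight at least $\rho/n^k$ is cut by some, but not all, of the current cuts. It contains two distinct nodes $\{x,y\}\ne\{s,t\}$, and every cut that puts them on opposite sides costs at least $\rho/n^k$. The cut found for the contracted pair costs at least this much. Every cut that puts that pair on opposite sides therefore costs at least
$$\rho/n^k-\epsilon'\rho\ge\rho/(2n^k)>\mathrm{OPT},$$
so the contraction preserves the optimum. In the last stage $\rho=0$, and hence the first case must occur. ∎

## 7 Conclusion

We have shown that submodular functions of fixed degree can be minimized from comparisons, to any inverse polynomial accuracy, in polynomial time. In particular, $s$–$t$ cuts and directed cuts with polynomially bounded integer weights can be found exactly, even though the weights themselves cannot be recovered.

Two questions remain. The first is whether an exact minimum $s$–$t$ cut can be found in polynomial time for arbitrary weights. Claim 1 samples from the whole cube, so it cannot see weights that are exponentially smaller than the range. The second is whether polynomial time is possible without a bound on the degree. The search in Section 4 uses only submodularity, so the difficulty lies in constructing suitable models.

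## Appendix A: Proofs from Section 5

The minimum of a submodular function over the supersets of $X$ is a monotone submodular function of $X$ [15], and the greedy algorithm has decreasing gains on such a function [12]. This would give rulers if we could already minimize $f$. We instead run the construction on a trial function, check the inequalities that it needs, and correct the trial function by a perceptron update [11].

*Proof of Lemma 2.* We use the following convention: if $X$ is a set of required elements, then $X_0=X\cup\{s\}$.

**Minimizing a trial function.** Let $h$ be an explicit function of degree $k$ with polynomially bounded values. It need not be submodular. Consider a nonempty interval
$$[X,Z]=\{S:\ X\subseteq S,\ S\cap Z=\emptyset\},$$
and let $F$ be its set of free elements. Sorting $y\in[0,1]^F$ in decreasing order gives a chain starting at $X_0$. Let $d^h(y)\in\mathbb R^F$ be the vector of increments of $h$ along this chain. Then $h(X_0)+\langle d^h(y),y\rangle$ is a convex combination of the values of $h$ on the chain.

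As in [9], run online projected gradient descent on $[0,1]^F$ with loss vectors $d^h(y_\tau)$. Its average regret after $T$ steps is $O(n\|h\|_\infty/\sqrt T)$ [10], which is at most $1$ for a polynomial $T$. Let $M(X,Z)$ be a set with the smallest value of $h$ on the chains encountered, with ties broken in a fixed way. For $W\in[X,Z]$, define the linear functional
$$\ell_W(h')=h'(X_0)+\frac1T\sum_\tau\langle d^{h'}(y_\tau),\mathbf 1_{W\cap F}\rangle.$$
The regret bound and the greedy inequality give, respectively,
$$h(M(X,Z))\le\ell_W(h)+1,\qquad\ell_W(f)\le f(W).\tag{8}$$

**The two sequences.** Let $\bar H$ be the complement of $H$, including $t$. Order $H$ greedily: given $X_{i-1}=\{a_1,\dots,a_{i-1}\}$, choose the next element $a_i$ to maximize $h(M(X_{i-1}\cup\{a_i\},\bar H))$. Put $R'_i=M(X_i,\bar H)$.

Similarly, order $\bar H$ greedily: given $Z_{i-1}=\{b_1,\dots,b_{i-1}\}$, choose $b_i$ to maximize $h(M(\{a_1\},Z_{i-1}\cup\{b_i\}))$. Put $R_i=M(\{a_1\},Z_i)$.

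Both sequences have length at most $n+1$. By construction, $R_p=R'_1$ and $R'_{p'}=H$.

**The tests.** For $1\le i<p'$, let $W'_i=M(\{a_1,\dots,a_{i-1},a_{i+1}\},\bar H)$, and use the oracle to test
$$f(W'_i)\le f(R'_i),\qquad f(R'_{i+1})\le f(W'_i\cup R'_i),\qquad f(R'_{i-1})\le f(W'_i\cap R'_i).$$
For $1\le i<p$, let $W_i=M(\{a_1\},\{b_1,\dots,b_{i-1},b_{i+1}\})$, and test
$$f(W_i)\le f(R_i),\qquad f(R_{i+1})\le f(W_i\cap R_i),\qquad f(R_{i-1})\le f(W_i\cup R_i).$$
In both cases the third test is omitted when $i=1$. Finally, test $f(R_1)\le f(T_{a_1b_1})$. There are at most $6n+1$ tests. The *violation* of a test $f(S)\le f(S')$ is $\max\{0,f(S)-f(S')\}$.

Suppose that the violations sum to at most $\nu=\xi/(n+1)^2$. Let $v_i$ be the values of $f$ along either sequence, and put $v_0=0$. Submodularity and the tests give
$$v_{i+1}+v_{i-1}\le2v_i+\nu,$$
where for $i=1$ we use $f\ge0$ in place of the third test. Thus $v_i-\nu i^2/2$ is concave and vanishes at $0$. For $1\le i\le i'$ it follows that
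$$v_{i'}\le\frac{i'}{i}v_i+\frac{\nu i'^2}{2}\le\frac{i'}{i}v_i+\xi,$$
so both sequences are rulers. Moreover, $H\in\mathcal L_{ab}$ separates $(a_1,b_1)$. Hence $f(T_{a_1b_1})\le c$ and $f(R_1)\le c+\xi$.

**Finding a good trial function.** To each test $f(S)\le f(S')$ we attach a linear functional $\psi$ with
$$\psi(h)\le1,\qquad\psi(f)\ge f(S)-f(S').$$
For the first test in each triple, take $\psi(h')=h'(S)-h'(S')$. The greedy choice gives $\psi(h)\le0$. In every other test, $S=M(X,Z)$ and $S'\in[X,Z]$ for some interval. There we take $\psi(h')=h'(S)-\ell_{S'}(h')$ and apply (8). As a vector in $\mathbb R^D$, each $\psi$ has Euclidean norm at most $(2n+2)\sqrt D$.

Start with $h=0$. In each step, build the two sequences, append them to the output list, and add to $h$ the vectors of all the tests that fail. Each step increases $\|h\|_2^2$ by at most
$$P'=2(6n+1)+(6n+1)^2(2n+2)^2D.$$
It increases $\langle f,h\rangle$ by at least the total violation in that step. Since $\|f\|_2\le1$, the violations over $T'$ steps sum to at most $\sqrt{T'P'}$.

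With $T'=\lceil P'/\nu^2\rceil$, some step has total violation at most $\nu$, and its pair of sequences has the required property. Throughout, $\|h\|_\infty\le\sqrt{DT'P'}$ is polynomially bounded, so the procedure runs in polynomial time. ∎
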